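# Recovering Phylogenies from Unaligned Sequences under Every Local Evolutionary Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences evolve by substitutions, insertions and deletions whose rates depend on the surrounding letters. These processes are easy to simulate but hard to fit by likelihood, so it has been proposed to train one network on simulations from many of them. Such a network can only succeed if the sequences determine the tree when the process is unknown. Here we prove that they do for every *local* process: any collection of rules that rewrite one word as another, with total rate decaying exponentially in the size of the rule. We assume no reversibility, no equilibrium, no molecular clock and no smallness of the indel rates. A single polynomial-time algorithm, given only one unaligned sequence per taxon, is consistent for the whole class. For $N$ taxa, root length $L$ and trees of bounded height, it resolves every quartet with internal length at least $L^{-\gamma}$, except with probability $O(N^2e^{-L^\gamma})$, for a constant $\gamma>0$. It follows that the posterior concentrates on the true tree under any prior over local processes. Finally, we extend consistency to processes that change from branch to branch, provided deletions are slow.

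## 1 Introduction

The theory of phylogenetic inference rests on an identifiability theorem. If aligned sites evolve independently and identically under a nonsingular Markov model, then long sequences determine the tree, even when the mutation rates are unknown [2, 3].

Real sequences break these hypotheses in two ways. (A) Mutation rates depend on neighbouring letters. (B) Insertions and deletions (indels), often of many letters, destroy the alignment. The two effects are hard to treat together, because every indel changes which letters are neighbours. A recent survey lists a coherent framework combining them as an open problem [4].

Baron, Amin and Wilson [1] avoid the likelihood by training generative models over trees on simulated data. They go on to propose a *universal prior*: train on many evolutionary processes at once, and let the posterior select the process together with the tree. This proposal needs a new identifiability theorem. If one process on one tree could imitate another process on a different tree, no amount of data or training would separate them. Such imitation does happen in other rich families, for example under unrestricted rate variation across sites [5].

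In this paper we prove that it does not happen for (A) and (B), in any combination. In Sec. 2 we define local processes, which include context-dependent substitutions, context-dependent long indels, tandem duplications and short inversions. In Sec. 4 we build a quartet test from a version of the covariance pooling used in [1]. The test solves linear programs in the covariances of word counts, and uses no likelihood, alignment, simulator or rate parameter.

In Sec. 5 we show that this test recovers the tree under every local process. On trees of bounded height, the required sequence length is polynomial in $\log N$ and in the reciprocal of the shortest internal branch. We deduce that a universal prior over local processes is consistent. Complete proofs are in the appendices.

## 2 Background and motivation

In this section, we define our models and state what simulation-based inference requires of them.

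### 2.1 Local evolutionary processes

Let $V$ be a finite alphabet with at least two letters, and let $V^*$ be the set of finite strings. We write $|x|$ for the length of $x$, and $\#_w(x)$ for the number of occurrences of a nonempty word $w$ in $x$.

A *rule* $u\to v$ is a pair of distinct strings with $u$ nonempty. It has a *size* $\max(|u|,|v|)$ and a rate $r(u,v)\ge0$. An *event* in $x$ is a rule together with an occurrence of $u$ in $x$, and it *starts* at the first letter of that occurrence. Each event fires at the rate of its rule and replaces its occurrence of $u$ by $v$. This defines a continuous-time Markov chain on $V^*$.

For example, $\mathtt{CG}\to\mathtt{TG}$ is CpG deamination, $u\to uu$ is a tandem duplication, and $xwy\to xy$ deletes $w$ at a rate that may depend on both $w$ and its flanks.

### 2.2 Models on trees

A *model* consists of a rooted binary tree with $N\ge4$ leaves and nonnegative branch lengths, a law for the root string, and a set of rates. The chain runs down each branch, independently on the two sides of each split. We observe only the leaf strings $X_{1:N}$, and we want the unrooted topology $T$.

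**Definition 2.1.** For an integer $R\ge2$, a model is *$R$-bounded* if:

- **(A1)** In every string, the events of size $m$ that start at any one position have total rate at most $\rho_m:=Re^{-m/R}$.
- **(A2)** Some rule of size at most $R$ has rate at least $1/R$.
- **(A3)** The root string consists of $L$ consecutive letters of a stationary Markov chain of order $R$, with all transition probabilities at least $1/R$.
- **(A4)** Every leaf is within distance $R$ of the root.

A model is *local* if it is $R$-bounded for some $R$.

Conditions (A1) and (A2) hold, for some $R$, for every nonempty finite set of rules with positive rates, and also for geometric indel lengths. Condition (A3) includes independent letters. The root law need not be an equilibrium of the process, so sequences may grow, shrink and change composition along the tree.

### 2.3 What simulation-based inference needs

Simulation-based inference draws a model from a prior, simulates $X_{1:N}$, and trains a network $q_\theta(T\mid X_{1:N})$ to predict the tree. At best it learns the posterior $p(T\mid X_{1:N})$. We ask whether this posterior concentrates on the true tree as $L\to\infty$, when the prior ranges over all local models.

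## 3 Related works

The closest earlier result is that of Daskalakis and Roch [6]. They proved consistency and polynomial sequence length from unaligned data, using letter counts in large blocks. Ganesh and Zhang [7] reduced the length to polylogarithmic for short branches. Allman, Rhodes and Sullivant [8] developed consistent word-count methods without indels. They identified the goal of a justified method that handles indels with few assumptions on the parameters, which is what we provide.

**Do published guarantees cover our setting?** To our knowledge, none applies to context-dependent indels, since

- **they assume that letters mutate independently.** This includes [2, 3, 6, 7, 8], and the identifiability results for the single-letter TKF91 indel model [9, 10].
- **or they need a solvable substitution model.** Falconnet [11] constructed consistent distances for aligned sequences under the Jukes-Cantor model with a known CpG effect, and conditionally for the solvable class of [12].

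These arguments rely on a finite list of counts whose expectations evolve autonomously. A local process need not have such a list, as the count of each word is driven by counts of longer words. There is then no finite transition matrix to invert or take the determinant of.

We borrow several ideas. Cutting unaligned sequences into proportional blocks is due to [6], and some such step is needed, since whole-sequence counts of bounded word length do not give consistency [13]. Covariance tests for quartets are classical for latent trees [14, 15]. Proving analyticity in time by bounding iterates of a generator comes from the theory of spin systems [16, 17], and analytic continuation has been used to undo independent deletions in trace reconstruction [18]. Our almost additive features are quasimorphisms, of which word counts are the standard example [19].

## 4 A quartet test that needs no model

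In this section, we describe our algorithm and outline why it works.

### 4.1 Covariance pooling without an alignment

Let $n=|X_1|$, $B=\lfloor n^{0.04}\rfloor$ and $k=\lfloor0.001\log_{|V|}n\rfloor$. We cut each $X_a$ at the positions $\lfloor j|X_a|/B\rfloor$ into blocks $X_a^{(1)},\dots,X_a^{(B)}$. For words $u,w$ of length at most $k$, we compute

$$
\hat K_{ab}(u,w)=\frac1n\sum_{j=1}^B\Big(\#_u(X_a^{(j)})-\overline{\#}_{u,a}\Big)\Big(\#_w(X_b^{(j)})-\overline{\#}_{w,b}\Big),
$$

where a bar denotes the average over blocks. This is the covariance pooling of [1], with word counts as embeddings and blocks in place of aligned positions.

### 4.2 Matching two leaves by evolving one of them further

Let $P_tF(x)$ be the expected value of $F$ after evolving $x$ for time $t$. Any four leaves contain a pair $a,b$ whose most recent common ancestor $o$ is not an ancestor of the other two leaves $c,d$. Order the pair so that their distances from $o$ satisfy $t_a\le t_b$. For any feature $G$, the feature $F=P_{t_b-t_a}G$ satisfies $P_{t_a}F=P_{t_b}G$. Hence

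$$
\mathbb E\,[F(X_a)-G(X_b)\mid X_c,X_d]=0. \tag{1}
$$

This identity does not invert the process. We do not know $P_t$, but when $G$ is a word count, $F$ is a combination of word counts with exponentially decaying coefficients. We can therefore search for it.

For an integer $M\ge2$, we say that the ordered pair $(a,b)$ *matches at level $M$* against $\{c,d\}$ if, for every word $w$ with $|w|\le k$, there are coefficients $(\beta_u)_{1\le|u|\le k}$ such that

$$
|\beta_u|\le M^{|w|}\Big(1-\frac1M\Big)^{|u|},\qquad
\Big|\sum_u\beta_u\hat K_{ai}(u,w')-\hat K_{bi}(w,w')\Big|\le M^{|w|}\Big(1-\frac1M\Big)^{k} \tag{2}
$$

for both $i\in\{c,d\}$ and all $|w'|\le k$.

> **Algorithm 1: Quartet matching**
>
> 1. Compute $\hat K$.
> 2. For every four leaves, find the least $M\le n$ at which some ordered pair $(a,b)$ matches against the other two, and record $ab|cd$.
> 3. Return the tree that displays the recorded quartets.
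>
> Ties are broken arbitrarily. If a step is undefined, its output is arbitrary.

Each instance of (2) is a linear program of polynomial size, and a binary tree can be assembled from its quartets in polynomial time [20]. So Alg. 1 runs in time polynomial in its input.

### 4.3 Why a wrong pair cannot match

Suppose the quartet is not $ab|cd$. Then $c$ and $d$ join the path from $a$ to $b$ at different vertices, and a match makes $F(X_a)-G(X_b)$ nearly uncorrelated with all word counts at $c$ and $d$.

It then stays nearly uncorrelated if we let $c$ and $d$ evolve further. We show that covariances are analytic in time, so they also nearly vanish in the past, at the two hidden vertices. This forces $F$ or $G$ to accumulate almost no variance along the internal path, which in turn forces $G$ to be a conserved quantity of the process. But every rule changes some centered word count, so the match must fail for some $w$.

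## 5 Results

### 5.1 Our algorithm recovers the tree under every local process

The *internal length* of a quartet $ab|cd$ is the distance between the path from $a$ to $b$ and the path from $c$ to $d$.

**Theorem 5.1.** *For every $R$ there are $C,\gamma>0$ such that, in every $R$-bounded model, with probability at least $1-CN^2\exp(-L^\gamma)$, Alg. 1 correctly resolves every quartet of internal length at least $L^{-\gamma}$.*

*In particular, suppose all internal branches of $T$ have length at least $f\in(0,1]$. Then Alg. 1 returns $T$ with probability at least $1-\delta$ whenever*

$$
L\ge\big(C\log(N/\delta)/f\big)^{1/\gamma}.
$$

We prove this in Apps. A–E. Since Alg. 1 is given neither $R$ nor $L$ nor any rate, identifiability holds across the whole class.

**Corollary 5.2.** *Take two local models on the same taxa, with positive internal branch lengths and different unrooted topologies. Their rules, rates and root laws may differ. As both root lengths tend to infinity, the total variation distance between their laws of $X_{1:N}$ tends to $1$.*

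### 5.2 A universal prior over local processes is consistent

**Corollary 5.3.** *Take any prior on local models with $N$ leaves and positive internal branch lengths. There is a sequence $\delta_L\to0$ with the following property. If $q_\theta$ has average error $\varepsilon=\mathbb E\,D_{\rm KL}\big(p(\cdot\mid X_{1:N})\,\|\,q_\theta(\cdot\mid X_{1:N})\big)$, and $T'$ is drawn from $q_\theta(\cdot\mid X_{1:N})$, then*

$$
\mathbb P(T'\ne T)\le2\delta_L+\sqrt{\varepsilon/2}.
$$

*The same holds with $X_{1:N}$ replaced throughout by the pooled statistics $(n,\hat K)$.*

*Proof.* Let $\hat T$ be the output of Alg. 1, and let $\delta_L=\mathbb P(\hat T\ne T)$ under the prior. Theorem 5.1 and dominated convergence give $\delta_L\to0$. An exact posterior sample $T''$ has the same joint law with the data as $T$. So $\mathbb P(T''\ne\hat T)=\delta_L$, and $\mathbb P(T''\ne T)\le2\delta_L$. By Pinsker's and Jensen's inequalities, replacing $T''$ by $T'$ costs at most $\sqrt{\varepsilon/2}$. The last claim holds because $\hat T$ depends only on $(n,\hat K)$. ∎

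### 5.3 Each branch may have its own process when deletions are slow

Eqn. (1) uses the fact that all branches share one process. We can drop this assumption when the rules that shorten the string are slow. Substitutions and insertions need not be slow.

**Theorem 5.4.** *For every $R$ there is $\iota>0$ such that the following holds. Fix a tree with positive internal branch lengths, and assume (A3) and (A4). Give each branch its own rates, satisfying (A1), with all rules of size at most $R$ and all single-letter substitutions of positive rate. Suppose that on each branch the shortening events starting at any one position have total rate at most $\iota$. Then Alg. 1 returns $T$ with probability tending to $1$ as $L\to\infty$.*

We prove this in App. F. These models can also be included in both corollaries, with the same proofs.

## 6 Conclusion

We have shown that context dependence and indels, in any local combination, leave the tree identifiable from unaligned sequences. Pooled pairwise covariances already contain enough information, and a polynomial-time algorithm can extract it. Three questions remain beyond our results.

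**Fast, branch-specific deletions.** We do not know whether the tree is identifiable when each branch has its own process and deletions are fast. The missing step is to construct matching features $F$ and $G$.

**Hidden site classes.** Our rates depend only on observed letters, so we do not cover the gamma-distributed rates or CAT profiles simulated in [1]. Unrestricted hidden rates destroy identifiability [5]. A universal prior that includes them will need further restrictions.

**Deep trees and practical lengths.** Our exponent $\gamma$ is small and depends on the height of the tree, and the constants in Alg. 1 were chosen for the proof rather than for use on data. For independent single-letter mutations on deep trees, [6, 7] give stronger bounds. It would be valuable to know how far their rates extend to local processes.

---

# Appendix

In Apps. A–E the model is $R$-bounded. The positive constants $C$ and $\gamma$ depend only on $R$ and may change from line to line. We take $L$ larger than a constant depending on $R$, since Theorem 5.1 is otherwise vacuous for large $C$. All times lie in $[0,R+1]$, and all functions on $V^*$ vanish at the empty string.

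A *point* $\nu$ of the tree is a vertex or a point inside a branch. We write $X_\nu^{[h]}$ for the string at $\nu$ when the root has length $h$, and $\operatorname{ed}$ for edit distance. If the event $e$ has rate $r_e$ and turns $x$ into $x^e$, we set

$$
QF(x)=\sum_er_e\big(F(x^e)-F(x)\big),\qquad \Gamma F(x)=\sum_er_e\big(F(x^e)-F(x)\big)^2 .
$$

We use two classical tools.

- **Marcinkiewicz–Zygmund inequality** [21]. For independent centered $A_i$ and $p\ge2$, we have $\|\sum A_i\|_{L^p}^2\le p\sum\|A_i\|_{L^p}^2$.
- **Two-constants theorem** [22]. Let $\phi$ be holomorphic on a bounded convex domain $\Omega\ni0$, with $|\phi|\le A$ on $\Omega$ and $|\phi|\le\epsilon\le A$ on a nondegenerate segment $I\subset\Omega$. Then $|\phi(0)|\le A^{1-\omega}\epsilon^\omega$, where $\omega>0$ depends only on $\Omega$ and $I$.

## A Splitting a sequence into independent pieces

### A.1 Couplings

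**Proposition A.1.** *The process $X_t$ started at $x$ can be coupled with independent processes $X_t^{(1)},\dots,X_t^{(B)}$, started at any strings, so that $Z_t=B-1+\operatorname{ed}(X_t,X_t^{(1)}\cdots X_t^{(B)})$ satisfies*

$$
\mathbb EZ_t\le e^{Ct}Z_0,\qquad \mathbb E\exp(\xi e^{-Ct}Z_t)\le\exp(\xi Z_0)\quad\text{for }0\le\xi\le\tfrac1{2R}.
$$

*Proof.* Take an optimal alignment of $X_t$ with the concatenation, and cut it at every edit and at the $B-1$ junctions. What remains are stretches on which the two strings agree. An event inside such a stretch has a twin on the other side. We fire twins together, which does not increase $Z$.

Every other event fires alone. Those of size $m$ start at one of at most $2mZ$ positions and raise $Z$ by at most $m$. So $Z$ has drift at most $CZ$, and $e^{\xi Z}$ has drift at most

$$
2Z\sum_mm\rho_m(e^{\xi m}-1)\,e^{\xi Z}\le C\xi Ze^{\xi Z}.
$$

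Hence $e^{-Ct}Z_t$ and $\exp(\xi e^{-Ct}Z_t)$ are nonnegative supermartingales. ∎

Taking $B=1$ and an empty second string gives $Z_t=|X_t|$. So the chain does not explode, $\mathbb E|X_t|\le C|x|$, and $\sup_{s\le t}|X_s|$ has an exponential moment. For $F$ Lipschitz in edit distance, this justifies the standard identities

$$
\partial_tP_tF=P_tQF=QP_tF,\qquad \operatorname{Var}_xF(X_t)=\int_0^tP_s\Gamma P_{t-s}F(x)\,ds. \tag{3}
$$

**Proposition A.2.** *Suppose $0\le h-\sum_{j=1}^Bh_j\le B$. Then $X^{[h]}$ can be coupled, on the whole tree, with independent processes $X^{[h_1]},\dots,X^{[h_B]}$ so that at every point $\nu$,*

$$
\mathbb E\exp\Big(\gamma\operatorname{ed}\big(X_\nu^{[h]},X_\nu^{[h_1]}\cdots X_\nu^{[h_B]}\big)\Big)\le e^{CB}.
$$

*Proof.* For $j=1,\dots,B$ in turn, generate the next $h_j$ letters of the long root alongside a fresh stationary chain. Run the two independently until they agree on $R$ consecutive letters, and together afterwards. Each further $R$ letters agree with conditional probability at least $R^{-R}$. So each segment contributes a number of mismatches with a geometric tail, and the bound holds at the root. Now run the coupling of Prop. A.1 down every branch. ∎

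We call this *splitting into $B$ pieces*. Unless stated otherwise, $h_j=\lfloor h/B\rfloor$.

### A.2 Almost additive functions

Let $\operatorname{Lip}F$ be the Lipschitz constant of $F$ in edit distance. For $j\ge0$ and $\eta\ge0$, define

$$
\Delta_j(F)=\sup_{|w|\ge j}\ \sup_{x,x',y,y'}\big|F(xwy)-F(xwy')-F(x'wy)+F(x'wy')\big|,
$$

$$
\|F\|_\eta=\operatorname{Lip}F+\sup_je^{\eta j}\Delta_j(F).
$$

We call the expression inside the absolute value an *alternating sum*, with *core* $w$ and *flanks* $x,x',y,y'$. The *defect* of $F$ is $\sup_{x,y}|F(xy)-F(x)-F(y)|$, and it lies between $\Delta_0/4$ and $\Delta_0$. We also have

$$
\operatorname{Lip}F\le4\Delta_0(F)+2\max_{\sigma\in V}|F(\sigma)|,\qquad \Delta_0(F)\le\Delta_j(F)+4j\operatorname{Lip}F. \tag{4}
$$

For the first bound, cut the string on both sides of the edit. For the second, insert $j$ letters into the core.

Prop. A.1 with $B=1$ bounds the Lipschitz constant of $P_tF$, and with $B=2$ it bounds its defect. Thus

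$$
\|P_tF\|_0\le C\|F\|_0. \tag{5}
$$

**Proposition A.3.** *Let $\|F\|_0\le1$, let $p\ge2$, and let $\nu$ be a point of the tree.*

1. *$\|F(X_\nu^{[h]})-\mathbb EF(X_\nu^{[h]})\|_{L^p}\le Cp^{3/2}\sqrt h$.*
2. *There is a number $\alpha$ with $|\mathbb EF(X_\nu^{[h]})-\alpha h|\le C$ for all $h$.*
3. *$\mathbb E\,\#_w(X_\nu^{[h]})\ge he^{-C|w|}$ when $|w|\le h/2$. In particular, $\gamma h\le\mathbb E|X_\nu^{[h]}|\le Ch$ for $h\ge2$.*

*Proof.* By Prop. A.2, we can write $F(X_\nu^{[h+h']})=F(X_\nu^{[h]})+F(X_\nu^{[h']})+D$, where the first two terms on the right are independent and $\|D\|_{L^p}\le Cp$. The means are therefore additive up to $C$, and Fekete's lemma gives (2).

For (1), halve $h$ repeatedly until all parts equal $1$. Start from independent strings for these parts, and sample each parent from its conditional law given its two children under the coupling. Then $F(X_\nu^{[h]})$ is a sum of $h$ independent terms of $L^p$ norm at most $Cp$, plus one error $D$ for each halving. There are at most $2^i$ errors at depth $i$, and they are independent. After centering, their sum has $L^p$ norm at most $Cp^{3/2}2^{i/2}$. Summing over $i\le\lceil\log_2h\rceil$ gives (1).

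For (3), the root contains at least $(h/2)R^{-|w|}$ copies of $w$ on average. The events that overlap a given copy have total rate at most $\sum_m\rho_m(|w|+m)\le C|w|$. So each copy survives intact with probability at least $e^{-C|w|}$. ∎

## B Continuing backwards in time

We call a number **small** if its absolute value is at most $CL^{-\gamma}$, and a function **regular** if $\|F\|_\gamma\le C$. In any statement using these words, the constants in the conclusion depend only on $R$ and on the constants in the hypothesis. The proof of Theorem 5.1 chains a bounded number of such statements.

### B.1 Regular functions

**Proposition B.1.** *A function is regular if and only if it equals $\sum_u\beta_u\#_u$ with $|\beta_u|\le Ce^{-\gamma|u|}$. In that case the tail $F_{>j}=\sum_{|u|>j}\beta_u\#_u$ satisfies $\|F_{>j}\|_0\le Ce^{-\gamma j}$.*

*Proof.* For letters $\sigma,\sigma'$, put $\beta_\sigma=F(\sigma)$ and

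$$
\beta_{\sigma w\sigma'}=F(\sigma w\sigma')-F(\sigma w)-F(w\sigma')+F(w).
$$

Induction on length gives $F=\sum\beta_u\#_u$, and $|\beta_u|\le\Delta_{|u|-2}(F)$ for $|u|\ge2$.

Conversely, let $H=\sum_{|u|=i}\beta_u\#_u$. An edit destroys and creates at most $i$ windows of length $i$, so $\operatorname{Lip}H\le2i\max|\beta_u|$. In an alternating sum, all windows cancel except those meeting both flanks. So $\Delta_j(H)\le4i\max|\beta_u|$, and $\Delta_j(H)=0$ for $j\ge i$. Summing over $i$ gives the converse and the tail bound. ∎

**Proposition B.2.** *If $F$ is regular, then $P_tF$ is regular, uniformly in $t$.*

*Proof.* Let $\|F\|_\eta\le C$ with $\eta\le1/(2R)$. We evolve the tuple $(x,x',w,y,y')$ of an alternating sum as follows.

- An event inside the core fires in all four strings.
- An event that meets a flank on exactly one side occurs in the two strings containing that flank. We move the core letters it meets into both flanks on that side, which leaves the four strings unchanged. We then fire it in its flank.
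- An event that meets flanks on both sides is suppressed.

Let $J_s$ be the length of the core. Events of size $m$ lower it by at most $m$, and do so at total rate at most $CmJ_s\rho_m$. As in Prop. A.1, $\exp(-\eta e^{-C(t-s)}J_s)$ is a supermartingale on $[0,t]$. So $\mathbb Ee^{-\eta J_t}\le e^{-\gamma J_0}$ for all $t\le R+1$.

Now consider the alternating sum of $P_{t-s}F$ at time $s$, which is bounded by (5). By (3), its drift comes only from the suppressed events. These have size $m>J_s$ and start at one of at most $m$ positions in each string. So the drift is at most

$$
4\sum_{m>J_s}m^2\rho_m\operatorname{Lip}(P_{t-s}F)\le Ce^{-\eta J_s}
$$

in absolute value. The initial alternating sum of $P_tF$ is therefore bounded by

$$
\mathbb E\Delta_{J_t}(F)+C\int_0^t\mathbb Ee^{-\eta J_s}\,ds\le Ce^{-\gamma J_0}.
$$

Together with (5), this proves the claim. ∎

**Proposition B.3.** *For $0\le\eta'<\eta\le1/(2R)$, we have $\|QF\|_{\eta'}\le C\|F\|_\eta/(\eta-\eta')$.*

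*Proof.* To bound $\Delta_j(QF)$, it suffices to take a core of length exactly $j$. We sort the events of size $m$ as in the previous proof.

- Events inside the core have total rate at most $j\rho_m$. Each contributes a difference of two alternating sums of $F$, with cores of length at least $(j-m)_+$.
- An event meeting one flank occurs in two strings. Its two increments form one alternating sum, whose core consists of the $i\ge(j-m)_+$ letters between the event and the opposite flank. For each $i$ and each of the four flanks, these events have total rate at most $m\rho_m$.
- Events meeting both flanks need $m>j$, and contribute at most $4m^2\rho_m\operatorname{Lip}F$.

Hence

$$
\Delta_j(QF)\le\sum_m\rho_m\Big(2j\Delta_{(j-m)_+}(F)+4m\sum_{i\ge(j-m)_+}\Delta_i(F)+4m^2\mathbf 1_{m>j}\operatorname{Lip}F\Big).
$$

This is at most $C(j+1/\eta)e^{-\eta j}\|F\|_\eta$. Also $|QF(\sigma)|\le C\operatorname{Lip}F$ for each letter $\sigma$, so (4) gives $\operatorname{Lip}(QF)\le C\|F\|_\eta/\eta$. Finally, $(j+1/\eta)e^{-(\eta-\eta')j}\le2/(\eta-\eta')$. ∎

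### B.2 Analytic continuation

**Proposition B.4.** *Let $\lambda$ be a linear functional with $|\lambda(H)|\le C\|H\|_0$, and let $F$ be regular. If $\lambda(P_sF)$ is small uniformly over $s\in[R,R+1]$, then $\lambda(F)$ is small.*

*Proof.* Let $\|F\|_\eta\le C$ with $\eta\le1/(2R)$. Apply Prop. B.3 $i$ times, lowering the exponent by $\eta/i$ each time. With (5), this gives

$$
\|P_sQ^iF\|_0\le C(Ci/\eta)^i\le C^{i+1}\,i!\,.
$$

By (3), the Taylor expansion of $P_{s+h}F$ around $s$ has terms $h^iP_sQ^iF/i!$. Its integral remainder after $i$ terms has $\|\cdot\|_0$ norm at most $C(C|h|)^i$. So $\phi(s)=\lambda(P_sF)$ extends holomorphically, with $|\phi|\le C$, to the complex $\gamma$-neighbourhood of $[0,R+1]$. Apply the two-constants theorem with $I=[R,R+1]$. ∎

## C Accuracy of covariance pooling

Fix an integer $B$ with $\gamma L^{0.04}\le B\le CL^{0.04}$. Put $\ell=\lfloor L/B\rfloor$ and $Y=X^{[\ell]}$. All later estimates are uniform in $B$. For random variables, write

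$$
\langle A,A'\rangle=\mathbb E[AA']/\ell,\qquad\|A\|^2=\langle A,A\rangle .
$$

We center a function at a leaf $a$ by subtracting a multiple of the length:

$$
H^a(x)=H(x)-\frac{\mathbb EH(Y_a)}{\mathbb E|Y_a|}\,|x|.
$$

By Prop. A.3, both $\|H^a\|_0$ and $\|H^a(Y_a)\|$ are at most $C\|H\|_0$. Define $K_{ab}(u,w)=\langle\#_u^a(Y_a),\#_w^b(Y_b)\rangle$.

**Proposition C.1.** *With probability at least $1-CN^2e^{-L^\gamma}$, we have $\gamma L\le n\le CL$ and, for the $B$ and $k$ chosen by Alg. 1,*

$$
\Big|\frac n{B\ell}\hat K_{ab}(u,w)-K_{ab}(u,w)\Big|\le L^{-0.01}
$$

*for all leaves $a,b$ and all words $u,w$ of length at most $k$.*

*Proof.* Let $p=L^{0.001}$, and call an outcome *likely* if it fails with probability at most $L^Ce^{-p}$. By Markov's inequality, a random variable is likely at most $e$ times its $L^p$ norm. By Prop. A.3, a string with root length $h\ge L^{0.2}$ likely has length between $\gamma h$ and $Ch$. This gives the claim about $n$. By Prop. A.2, splitting into $B'\ge p$ pieces likely costs at most $CB'$ edits.

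By a union bound, we may fix $B$, the leaves, and words of length at most $0.001\log_{|V|}(CL)$. Let $G=\#_u^a$, so that $\|G\|_0\le C\log L$. Since $\mathbb EG(X_a^{[\ell]})=0$, parts (1) and (2) of Prop. A.3 give

$$
\|G(X_a^{[h]})\|_{L^{2p}}\le Cp^2\sqrt h\qquad\text{for }h\le\ell. \tag{6}
$$

All bounds in the rest of the proof are likely.

**Short substrings.** Let $h$ be of order $L^{0.6}$, and split $X_a^{[h]}$ into $\lfloor L^{0.3}\rfloor$ pieces. Each piece has length at most $CL^{0.3}$, and $|G|\le Cp^2L^{0.15}$ on it. Every substring of $X_a^{[h]}$ is within $CL^{0.3}$ edits of a concatenation of whole pieces. So $|G|\le Cp^2L^{0.45}$ on all substrings of $X_a^{[h]}$.

Next split $X_a$ into $\lfloor L^{0.4}\rfloor$ pieces, each with root length of order $L^{0.6}$. A substring $z$ of $X_a$ with $|z|\le L^{0.55}$ is within $CL^{0.4}$ edits of a substring of the concatenation that meets at most two pieces. Hence

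$$
|G(z)|\le Cp^2L^{0.45}\qquad\text{for all such }z. \tag{7}
$$

**Comparing blocks.** Now split the whole process into $B$ independent copies $Y^{(j)}$ of $Y$. An optimal alignment cuts $X_a$ into $B$ strings, with the $j$th within $CB$ edits of $Y_a^{(j)}$. Each $|Y_a^{(j)}|$ is within $Cp^2\sqrt\ell$ of its mean. So these cut points differ from those of Alg. 1 by at most $Cp^2B\sqrt\ell\le L^{0.55}$. By (7),

$$
|G(X_a^{(j)})-G(Y_a^{(j)})|\le Cp^2L^{0.45}\le Cp^2L^{-0.03}\sqrt\ell .
$$

The same holds at $b$.

**Averaging.** The blocks of $X_a$ differ in length by at most one. So replacing $\#_u$ by $\#_u^a$ changes each centered factor in $\hat K$ by at most one. Therefore $\frac n{B\ell}\hat K_{ab}(u,w)$ is within $Cp^4L^{-0.03}$ of the sample covariance of the $B$ independent pairs

$$
\big(\#_u^a(Y_a^{(j)}),\ \#_w^b(Y_b^{(j)})\big)\big/\sqrt\ell .
$$

These have mean zero and covariance $K_{ab}(u,w)$. By (6) and the Marcinkiewicz–Zygmund inequality, the sampling error is at most $Cp^{4.5}B^{-1/2}$. The two errors sum to less than $L^{-0.01}$. ∎

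## D Negligible and conserved functions

Let $\|F\|_*=\limsup_{|x|\to\infty}|F(x)|/|x|$. We call $F$ **negligible** if $\|F\|_*$ is small, and **conserved** if $\Gamma F$ is negligible. The map $F\mapsto\|\Gamma F\|_*^{1/2}$ is a seminorm, so the sum or difference of two conserved functions is conserved.

Write $x^h$ for $h$ copies of a nonempty string $x$. If $F$ has defect $D<\infty$, then $\lambda_x(F)=\lim_hF(x^h)/(h|x|)$ exists by Fekete's lemma, and

$$
\big|F(x)-|x|\lambda_x(F)\big|\le D,\qquad\|F\|_*=\sup_x|\lambda_x(F)|,\qquad|F(x)|\le\|F\|_*|x|+D. \tag{8}
$$

We will also use the following consequence of the definition of $\Delta_j$, which we call *locality*. An increment $F(xvy)-F(xuy)$ changes by at most $2\Delta_j(F)$ if we alter $x$ before its last $j$ letters, or $y$ after its first $j$ letters, or both.

### D.1 Negligible functions

**Proposition D.1.** *Let $F$ be regular and $t\le R$. Then $F$ is negligible if and only if $P_tF$ is.*

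*Proof.* By (8) and the bound $\mathbb E|X_s|\le C|x|$, every regular $H$ satisfies $|P_sH(x)|\le C\|H\|_*|x|+C$. This gives one direction. It also shows that if $P_tF$ is negligible, then so is $P_sF$ for $s\in[R,R+1]$. Apply Prop. B.4 to each functional $\lambda_x$, and use (8). ∎

**Proposition D.2.** *Let $F$ be regular, and let $\nu$ be a point of the tree.*

1. *If $F$ is negligible, then $F$ is conserved and $\operatorname{Var}F(Y_\nu)/\ell$ is small.*
2. *Suppose $\mathbb EF(Y_\nu)=0$ and, for some $j$, every substitution with at least $j$ letters on both sides changes $F$ by a small amount. Then $F$ is negligible.*
3. *If $\mathbb EF(Y_\nu)=0$ and $\|F(Y_\nu)\|$ is small, then $F$ is negligible.*

*Proof.* (1) Let $j=\lceil\log L\rceil$, $|x|=|y|=j$ and $|u|,|v|\le1$. Change $(xuy)^h$ into $(xvy)^h$ one factor at a time, and let $h\to\infty$. By locality,

$$
|F(xvy)-F(xuy)|\le2\Delta_j(F)+(4j+2)\|F\|_* .
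$$

By locality again, every edit with $j$ letters on both sides changes $F$ by a small amount. An event of size $m$ in such a position changes $F$ by at most $m$ times that amount. The remaining events contribute at most $Cj$ to $\Gamma F$. So $F$ is conserved.

Fix a string $z$ of length $j$, and put $\tilde F(x)=F(zxz)-F(zz)$. Then $\operatorname{Lip}\tilde F$ is small and $\Delta_j(\tilde F)\le\Delta_j(F)$. So $\|\tilde F\|_0$ is small by (4). Since $|F-\tilde F|\le3\Delta_0(F)$, Prop. A.3 gives the variance bound.

(2) Any two strings of length $h$ have values of $F$ within $CL^{-\gamma}h+Cj$ of each other. So all $\lambda_x(F)$ lie within a small distance of one number $\alpha$. By (8),

$$
|\alpha|\,\mathbb E|Y_\nu|=\big|\mathbb EF(Y_\nu)-\alpha\,\mathbb E|Y_\nu|\big|\le CL^{-\gamma}\ell+C.
$$

Thus $\alpha$ is small, and $F$ is negligible.

(3) Let $H=P_tF$, where $t$ is the depth of $\nu$. At the root, $H$ has mean zero and variance at most $CL^{-\gamma}\ell$. Take $j\ge R$, strings $x,y$ of length $j$, and distinct letters $\sigma,\sigma'$. Suppose that

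$$
\delta:=|H(x\sigma y)-H(x\sigma'y)|-2\Delta_j(H)>0.
$$

Divide the root into disjoint windows of length $2j+1$, and call a window *active* if it reads $x\sigma y$ or $x\sigma'y$. Condition on which windows are active and on every letter except the centers of the active windows. By (A3), these centers are independent, and each takes either value with probability at least $\gamma$.

By locality, switching one center from $\sigma$ to $\sigma'$ changes $H$ by at least $\delta$, always in the same direction. Projecting $H$ onto the centered indicators of the centers shows that its conditional variance is at least $\gamma\delta^2$ times the number of active windows. For $j\le\log L$, the expected number of active windows is at least $\ell e^{-Cj}$. So $\delta^2\le Ce^{Cj}L^{-\gamma}$.

Choose $j$ to be a sufficiently small multiple of $\log L$. Then $\delta$ and $\Delta_j(H)$ are both small, so $H$ satisfies the hypothesis of (2) at the root. Hence $H$ is negligible, and so is $F$ by Prop. D.1. ∎

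### D.2 Conserved functions

**Proposition D.3.** *Let $F$ be regular.*

1. *If $P_tF$ is conserved for one $t\le R$, then $P_sF$ is conserved uniformly over $s\le R$.*
2. *Let $\nu'$ descend from $\nu$ at distance $t$, and let $D=F(Y_{\nu'})-P_tF(Y_\nu)$. If $t>0$ and $\|D\|^2/t$ is small, then $F$ is conserved. If $F$ is conserved, then $\|D\|$ is small.*

*Proof.* (1) Cauchy–Schwarz gives $|QH(x)|^2\le C|x|\,\Gamma H(x)$. So $QP_tF=P_tQF$ is negligible. The function $QF$ is regular by Prop. B.3, so it is negligible by Prop. D.1. Therefore $P_sF-F=\int_0^sP_rQF\,dr$ is negligible for every $s\le R$, and hence conserved by Prop. D.2. The claim follows from $P_sF=P_tF-(P_tF-F)+(P_sF-F)$.

(2) For regular $H$, let $g_i(x)$ be the contribution to $\Gamma H(x)$ of the events starting at position $i$. We first note that

$$
\text{altering }x\text{ only at distance more than }j\text{ from }i\text{ changes }g_i\text{ by at most }Ce^{-\gamma j}. \tag{9}
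$$

Indeed, events of size above $j/2$ contribute at most $Ce^{-\gamma j}$, and locality applies to the others. Summing (9) over positions shows that $\Gamma H$ has defect at most $C$.

Let $\nu(s)$ be the point at distance $s$ below $\nu$ on the way to $\nu'$. By (3),

$$
\|D\|^2=\frac1\ell\int_0^t\mathbb E\,\Gamma P_{t-s}F(Y_{\nu(s)})\,ds.
$$

If $F$ is conserved, this is small by part (1) and (8).

Conversely, suppose $\|D\|^2/t$ is small. Then for some $s$, the function $H=P_{t-s}F$ has $\mathbb E\,\Gamma H(Y_{\nu(s)})/\ell$ small. For a word $w$ of length $2j+1$, (9) gives

$$
\Gamma H(x)\ge\#_w(x)\big(g_{j+1}(w)-Ce^{-\gamma j}\big).
$$

Taking expectations and using Prop. A.3(3), we get $g_{j+1}(w)\le Ce^{Cj}L^{-\gamma}+Ce^{-\gamma j}$. Choose $j$ to be a sufficiently small multiple of $\log L$. By (9), $g_i(x)$ is then small at every position with $j$ letters on both sides. So $H$ is conserved, and $F$ is conserved by part (1). ∎

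**Proposition D.4.** *For every leaf $b$, some word $w$ with $|w|\le2R+3$ satisfies $\|\Gamma\#_w^b\|_*\ge\gamma$.*

*Proof.* Let $u\to v$ be the rule in (A2), and write $\#_w^b(x)=\#_w(x)-\mu_w|x|$.

**Case with $|u|\ne|v|$.** The numbers $\mu_w$ with $|w|=R$ sum to at most $1$. Choose $w$ with $\mu_w\le2^{-R}\le1/(2R)$. By Prop. A.3, $\mu_w\ge\gamma$. Each firing of the rule changes $\#_w^b$ by an integer minus $\mu_w(|v|-|u|)$, and the latter has absolute value between $\gamma$ and $1/2$. So each firing changes $\#_w^b$ by at least $\gamma$. Now evaluate $\Gamma\#_w^b$ on $u^h$.

**Case with $|u|=|v|$.** Name two letters $0$ and $1$, and let $w=1\,0^{R+1}\,1\,u$. In the string $(w1)^h$, fire the rule at any one of the displayed copies of $u$. Before and after firing, the only runs of $R+1$ zeros are the displayed ones. So exactly one copy of $w$ is destroyed, none is created, and the length is unchanged. Hence $\Gamma\#_w^b((w1)^h)\ge h/R$. ∎

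## E Proof of Theorem 5.1

We assume the conclusion of Prop. C.1. In particular, $\gamma\le B\ell/n\le C$, $k\ge\gamma\log L$ and $|V|^k\le CL^{0.001}$. All expectations below refer to the process $Y$, with $B$ and $k$ held fixed.

### E.1 A correct pair matches

**Proposition E.1.** *There is a level $M_0$, depending only on $R$, at which some ordered pair in every set of four leaves matches.*

*Proof.* Choose $a,b$ as in Sec. 4.2. Fix $w$, and put $G=\#_w^b$ and $F=P_{t_b-t_a}G$. The function $C^{-|w|}G$ is regular uniformly in $w$. By Props. B.1 and B.2, $F=\sum\beta_u\#_u$ with

$$
|\beta_u|\le C^{|w|}e^{-\gamma|u|},\qquad\|F_{>k}\|_0\le C^{|w|}e^{-\gamma k}.
$$

Eqn. (1), applied to $Y$, gives $\mathbb EF(Y_a)=\mathbb EG(Y_b)=0$. So

$$
F=F^a=\sum_{|u|\le k}\beta_u\#_u^a+(F_{>k})^a.
$$

Eqn. (1) also shows that $F(Y_a)-G(Y_b)$ is orthogonal to $\#_{w'}^i(Y_i)$ for $i\in\{c,d\}$. For $|w'|\le k$, this variable has norm at most $Ck$. Hence

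$$
\Big|\sum_{|u|\le k}\beta_uK_{ai}(u,w')-K_{bi}(w,w')\Big|\le C^{|w|}ke^{-\gamma k}.
$$

Passing from $K$ to $\hat K$ adds at most $C^{|w|}|V|^kL^{-0.01}$ and multiplies by $B\ell/n$. The result is at most $C^{|w|}e^{-\gamma k}$. So (2) holds for a large enough $M_0$. ∎

### E.2 Orthogonality passes to ancestors

We say that a random variable $W$ is *invisible at the leaf $i$* if $\langle W,\#_w^i(Y_i)\rangle$ is small uniformly over $|w|\le k$.

**Proposition E.2.** *Let $\mathbb EW=0$ and $\|W\|\le C$, and let $W$ be invisible at $i$. Let $\nu$ be an ancestor of $i$ such that $W$ and $Y_i$ are independent given $Y_\nu$. Then $\langle W,H(Y_\nu)\rangle$ is small for every regular $H$ with $\mathbb EH(Y_\nu)=0$.*

*Proof.* Expand a regular function $H'$ by Prop. B.1, and truncate at length $j\le k$. This gives

$$
|\langle W,(H')^i(Y_i)\rangle|\le C|V|^jL^{-\gamma}+Ce^{-\gamma j},
$$

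which is small when $j$ is a sufficiently small multiple of $\log L$.

Define

$$
\kappa=\frac{\mathbb E\big[W\cdot|Y_i|\big]}{\mathbb E|Y_i|},\qquad\lambda(H')=\langle W-\kappa,H'(Y_\nu)\rangle .
$$

Since $W$ is centered, Prop. A.3 gives $|\kappa|\le C$ and $|\lambda(H')|\le C\|H'\|_0$. Let $t\le R$ be the distance from $\nu$ to $i$. By conditional independence,

$$
\lambda(P_tH')=\langle W-\kappa,H'(Y_i)\rangle=\langle W,(H')^i(Y_i)\rangle .
$$

For $s\in[R,R+1]$, take $H'=P_{s-t}H$, which is regular by Prop. B.2. Then $\lambda(P_sH)$ is small, so $\lambda(H)$ is small by Prop. B.4. Finally, $\lambda(H)=\langle W,H(Y_\nu)\rangle$ because $H(Y_\nu)$ is centered. ∎

### E.3 A wrong pair does not match

**Proposition E.3.** *Let $F,G$ be regular with $\mathbb EF(Y_a)=\mathbb EG(Y_b)=0$, and let $W=F(Y_a)-G(Y_b)$ be invisible at $c$ and $d$. There is $\gamma_0>0$, depending only on $R$ and the constants in these hypotheses, with the following property. If the quartet is not $ab|cd$ and has internal length at least $L^{-\gamma_0}$, then $G$ is conserved.*

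*Proof.* Let $o$ be the most recent common ancestor of $a$ and $b$, at distances $t_a,t_b$ from them. Put $F_\nu=\mathbb E[F(Y_a)\mid Y_\nu]$ for $\nu$ between $o$ and $a$, and $G_\nu=\mathbb E[G(Y_b)\mid Y_\nu]$ for $\nu$ between $o$ and $b$. These are centered regular functions of $Y_\nu$. Let $\Psi=P_{t_a}F-P_{t_b}G$, so that $\mathbb E[W\mid Y_o]=\Psi(Y_o)$.

The leaves $c,d$ join the path from $a$ to $b$ at distinct vertices $\nu_c,\nu_d$, whose distance is the internal length. We name the leaves so that $\nu_c$ is nearer to $a$.

**Step 1: for $i\in\{c,d\}$, $\langle W,H(Y_{\nu_i})\rangle$ is small for every regular $H$ centered at $\nu_i$.**

If $\nu_i\ne o$, then $i$ descends from $\nu_i$ through a branch off the path, and Prop. E.2 applies directly.

If $\nu_i=o$, then $i$ lies outside the subtree of $o$. Let $o'$ be the most recent common ancestor of $o$ and $i$, at distance $s$ above $o$. Then $\mathbb E[W\mid Y_{o'}]=P_s\Psi(Y_{o'})$. Prop. E.2 at $o'$, with the function $P_s\Psi$, shows that $\|P_s\Psi(Y_{o'})\|^2$ is small. So $P_s\Psi$ is negligible by Prop. D.2(3), and $\Psi$ is negligible by Prop. D.1. By Prop. D.2(1), $\|\Psi(Y_o)\|$ is small. The claim follows from $\langle W,H(Y_o)\rangle=\langle\Psi(Y_o),H(Y_o)\rangle$ and Cauchy–Schwarz.

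**Step 2: $F$ or $G$ is conserved.**

There are three cases, and in each the Markov property gives an identity.

- If $\nu_c$ is an ancestor of $\nu_d$, both lie between $o$ and $b$, and
$$\|G_{\nu_d}-G_{\nu_c}\|^2=-\langle W,G_{\nu_d}-G_{\nu_c}\rangle .$$
- If $\nu_d$ is an ancestor of $\nu_c$, both lie between $o$ and $a$, and
$$\|F_{\nu_c}-F_{\nu_d}\|^2=\langle W,F_{\nu_c}-F_{\nu_d}\rangle .$$
- Otherwise they lie strictly below $o$ on opposite sides, and
$$\|F_{\nu_c}-F_o\|^2+\|\Psi(Y_o)\|^2+\|G_{\nu_d}-G_o\|^2=\langle W,F_{\nu_c}-G_{\nu_d}\rangle .$$

By Step 1, each right-hand side is at most $CL^{-\gamma_1}$, with constants that do not depend on the internal length. Set $\gamma_0=\gamma_1/2$. In each case, one of the increments on the left runs over a distance of at least $L^{-\gamma_0}/2$. Its squared norm divided by that distance is small. By both parts of Prop. D.3, the corresponding function $F$ or $G$ is conserved.

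If it is $G$, we are done. Otherwise $F$ is conserved, and $\nu_c$ lies strictly below $o$ on the side of $a$.

**Step 3: passing from $F$ to $G$.**

By Prop. D.3(2), $\|F(Y_a)-F_o\|$ is small. Since $\|\#_w^c(Y_c)\|\le Ck$ for $|w|\le k$, the variable $W'=F_o-G(Y_b)$ is also invisible at $c$. As $b$ and $c$ lie on opposite sides of $o$, the variables $W'$ and $Y_c$ are independent given $Y_o$. By Prop. E.2,

$$
\|\Psi(Y_o)\|^2=\langle W',\Psi(Y_o)\rangle
$$

is small. By Prop. D.2, $\Psi$ is negligible and hence conserved. So $P_{t_b}G=P_{t_a}F-\Psi$ is conserved, and $G$ is conserved by Prop. D.3(1). ∎

*Proof of Theorem 5.1.* Fix a quartet. By Prop. E.1, Alg. 1 selects a pair $(a,b)$ at some level $M\le M_0$. Take the word $w$ from Prop. D.4 and its coefficients $\beta_u$ from (2). Put

$$
G=\#_w^b,\qquad F=\sum_{|u|\le k}\beta_u\#_u^a .
$$

Since $|w|\le2R+3$ and $M\le M_0$, both functions are regular by Prop. B.1. By (2) and Prop. C.1,

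$$
|\langle F(Y_a)-G(Y_b),\#_{w'}^i(Y_i)\rangle|\le C(1-1/M_0)^k+C|V|^kL^{-0.01}
$$

for $i\in\{c,d\}$ and $|w'|\le k$. So $F(Y_a)-G(Y_b)$ is invisible at $c$ and $d$, with constants depending only on $R$.

Suppose the internal length is at least $L^{-\gamma_0}$ and the quartet is not $ab|cd$. Then Prop. E.3 gives $\|\Gamma G\|_*\le CL^{-\gamma}$, which contradicts Prop. D.4 for large $L$. So all such quartets are resolved correctly whenever the conclusion of Prop. C.1 holds. The sequence length bound follows by requiring $L^{-\gamma}\le f$ and $CN^2e^{-L^\gamma}\le\delta$. ∎

## F Proof of Theorem 5.4

Here $C$ and $\gamma$ may depend on the fixed model, but not on $L$. Along a path, $P_t$ is replaced by the product of the transition operators of its branches. Apps. A and C use only (A1), (A3) and (A4), so they are unchanged. App. B and Prop. D.1 apply to each branch separately. Applying them one branch at a time gives Props. D.2 and E.2 as well. It remains to revisit the two halves of the test.

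### F.1 A correct pair matches

Put $\delta_0(H)=\|H\|_0$, and $\delta_j(H)=\Delta_j(H)$ for $j\ge1$. In the proof of Prop. B.3, an event inside the core that does not shorten it contributes at most $2\Delta_j$ per unit rate. All rules now have size at most $R$. So on every branch $\delta(QH)\le A\,\delta(H)$ coordinatewise, where

$$
(A\delta)_j=C_0\,j\,\delta_j+C_0(1+\iota j)\sum_{i\ge(j-R)_+}\delta_i
$$

and $C_0$ depends only on $R$. Choose $\eta_0=1+4C_0R$ and $\iota=e^{-\eta_0R}/2$. For $0\le s\le2R$, define

$$
\varphi_j(s)=\exp\big(2C_0e^{\eta_0R}s-(\eta_0-2C_0s)j\big).
$$

Since $1\le\eta_0-2C_0s\le\eta_0$, we have $\sum_{i\ge(j-R)_+}\varphi_i\le2e^{\eta_0R}\varphi_j$. Therefore

$$
(A\varphi)_j\le(2C_0j+2C_0e^{\eta_0R})\varphi_j=\varphi_j'.
$$

As $A$ has nonnegative entries, integrating and iterating gives $\sum_it^iA^i\varphi(s)/i!\le\varphi(s+t)$ for $s+t\le2R$.

So if $\delta(H)\le\varphi(s)$, both series $e^{\pm tQ}H=\sum_i(\pm t)^iQ^iH/i!$ converge in $\|\cdot\|_0$, and $\delta(e^{\pm tQ}H)\le\varphi(s+t)$. By (3), $P_{t-r}e^{rQ}H$ and $P_re^{-rQ}H$ are constant in $r\in[0,t]$. Hence $P_tH=e^{tQ}H$ and $P_te^{-tQ}H=H$.

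Choose $a,b,o$ as in Sec. 4.2, and start from $G=\#_w^b$, which satisfies $\delta(G)\le C^{|w|}\varphi(0)$. Apply $e^{tQ}$ for each branch from $b$ up to $o$, and then $e^{-tQ}$ for each branch from $o$ down to $a$. The total time is at most $2R$. We obtain a function $F$ with $\|F\|_1\le C^{|w|}$ and $\mathbb E[F(Y_a)\mid Y_o]=\mathbb E[G(Y_b)\mid Y_o]$. So (1) holds, and the rest of the proof of Prop. E.1 applies.

### F.2 A wrong pair does not match

Suppose a wrong pair $(a,b)$ matches at a level at most $M_0$. Define $F$ and $G$ as in the proof of Theorem 5.1, now with $w$ a single letter. Step 1 of Prop. E.3 and the three identities in Step 2 still hold. So the increment of $F_\nu$ or of $G_\nu$ has small norm along some branch of positive length on the internal path.

The proof of Prop. D.3(2) then gives a point on this branch at which the corresponding centered function has small $g_i$ away from the ends of the string. Every single-letter substitution has positive rate, so Prop. D.2(2) shows that this function is negligible. By Prop. D.1, $F$ or $G$ is negligible.

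In the first case, $\|F(Y_a)\|$ is small by Prop. D.2(1), and hence so is $\|F(Y_a)-F_o\|$. The argument of Step 3 then shows that $\Psi$ is negligible, and Prop. D.1 shows that $G$ is negligible too.

So $G(x)=\#_w(x)-\mu_w|x|$ is negligible in both cases. But evaluating $G$ on constant strings gives $\|G\|_*\ge\max(\mu_w,1-\mu_w)\ge1/2$, a contradiction for large $L$. Hence Alg. 1 returns $T$ whenever $L$ is large and the conclusion of Prop. C.1 holds. ∎
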